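\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm,algpseudocode}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\DeclareMathOperator{\Var}{Var}
\newcommand{\err}{\mathcal{E}}
\newcommand{\mm}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}

\title{\bf Minimax optimality of the $f$-GAN-Bridge estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bridge sampling estimates a ratio of normalizing constants from two samples, and it becomes more accurate if one density is first transformed towards the other. The $f$-GAN-Bridge estimator ($f$-GB) of Xing picks the transformation from a given family by minimizing a harmonic divergence. It is known to be optimal within the family, to first order, when this divergence is available exactly. In this paper, we study the estimator that is computed from the samples. We first prove an oracle inequality that holds for arbitrary densities and at finite sample sizes. We then prove a matching lower bound for all estimators that evaluate the densities at the samples and at their images under the candidate transformations. If the best of $K$ candidates has harmonic overlap $A$, the number of samples from each density that is necessary and sufficient for relative error $\epsilon$ is, up to absolute constants,
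\[
\frac1A\left(\frac{1-A}{\epsilon^2}+\frac{\log K}{\log(1+\epsilon\sqrt{\log K})}\right),
\]
and $f$-GB attains it without knowing $A$. In addition, with $n$ samples in total, $f$-GB attains the asymptotic error of the best candidate with constant one whenever $\log K=o(n)$. Neither the constant nor the condition can be improved in general.
\end{abstract}

\section{Introduction}\label{sec:intro}

Bayes factors and free energy differences are ratios of normalizing constants, or logarithms of such ratios. Let $\tilde q_1,\tilde q_2$ be nonnegative functions with integrals $Z_1,Z_2\in(0,\infty)$, and suppose that we have samples from the densities $q_i=\tilde q_i/Z_i$. Bridge sampling \citep{bennett,mengwong} is a standard way to estimate $r=Z_1/Z_2$ in this situation. Its error is determined by the overlap of $q_1$ and $q_2$. A change of variables can increase the overlap while leaving $r$ as it is, and this observation underlies Warp Bridge sampling \citep{mengschilling,wang}, targeted free energy perturbation \citep{jarzynski}, and their versions based on Normalizing flows \citep{jia,wirnsberger}.

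\citet{xing} proposes to choose the transformation by minimizing the weighted harmonic divergence through an $f$-GAN objective. The main result of that paper (Proposition 3 there) says that a solution of the \emph{population} min-max problem minimizes the leading term of the asymptotic relative mean square error over the candidate family. The population objective cannot be computed. In practice it is replaced by a sample average, and part of the sample is spent on training. The result therefore does not bound the error of a computable estimator. It does not say how many samples a large family requires, and when the family contains an exact transport the leading term is zero, so that no rate is obtained. It also leaves open whether a different kind of estimator could make better use of the same candidates.

In this paper, we answer these questions. We show that the sample version of $f$-GB has the error of the best candidate plus an explicit cost of learning, and that no estimator with access to the same density evaluations has a worst case error of smaller order.

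\subsection{Summary of our contributions}

Our main result is an oracle inequality (Theorem \ref{thm:oracle}). Let $N=n_1n_2/(n_1+n_2)$, where $n_1,n_2$ are the sample sizes. Let $A_*$ be the best overlap among $K\ge2$ candidates, and let $\eta$ be the fraction of the samples used for training. Then the root mean square relative error of $f$-GB, in the sense of Definition \ref{def:risk}, is at most
\[
\sqrt{\frac{1-A_*}{(1-\eta)NA_*}}+C\,\frac{K^{C/(\eta NA_*)}-1}{\sqrt{\log K}}
\]
with an absolute constant $C$. Nothing is assumed about the densities. For an infinite family with pseudo-dimension $v$, the same bound holds with $8v\log(n_1+n_2)$ in place of $\log K$.

Our second result is that, for $n_1=n_2$, this bound is the minimax risk up to the values of the constants, for every sample size, every $K$ and every overlap (Theorem \ref{thm:minimax}). This determines the sample complexity stated in the abstract, as well as the exact asymptotic constant (Corollary \ref{cor:complexity}). For example, if one candidate is an exact transport, a fixed small error takes of order $\log K/\log\log K$ samples for large $K$, and the optimal error is of order $\sqrt{\log K}/N$ once $N\ge\log K$. Along the way we show that the divergence estimator of \citet{xing}, whose positive bias was observed there, has bias at most $C/N$ (Proposition \ref{prop:div}).

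Section \ref{sec:review} fixes notation and discusses earlier work. Section \ref{sec:fixed} treats a fixed transformation, and Section \ref{sec:main} states the main results. The examples behind the lower bound are in Sections \ref{sec:ex1} and \ref{sec:ex2}, and Section \ref{sec:conclusion} concludes. All proofs are in Appendix \ref{app:proofs}. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\|\cdot\|_k$ is the $L^k$ norm of a random variable.

\section{Bridge sampling and related works}\label{sec:review}

Let $q_1,q_2$ be densities on a Euclidean space $\Omega$. Their supports may differ. We observe independent samples $X_1,\dots,X_{n_1}\sim q_1$ and $Y_1,\dots,Y_{n_2}\sim q_2$. Write
\[
n=n_1+n_2,\qquad s_i=n_i/n,\qquad N=ns_1s_2,\qquad \theta^*=\log r .
\]
We regard the data as labelled points $(1,X_j)$ and $(2,Y_j)$. For a function $f$ on $\{1,2\}\times\Omega$, we write $\sum f$ for its sum over the data. The function $\sigma$ equals $+1$ on label $1$ and $-1$ on label $2$.

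Let $\mathcal T=\{T_\phi:\phi\in\Phi\}$ be a family of diffeomorphisms of $\Omega$. To avoid questions of measurability we take $\Phi$ to be countable and enumerated, for instance the rational parameter vectors of a Normalizing flow. The transformed function $\tilde q_1^{(\phi)}(y)=\tilde q_1(T_\phi^{-1}y)\,|\det DT_\phi^{-1}(y)|$ has integral $Z_1$, and $q_1^{(\phi)}=\tilde q_1^{(\phi)}/Z_1$ is the density of $T_\phi X_j$. Define the ratios
\[
L_\phi(1,x)=\frac{\tilde q_2(T_\phi x)}{\tilde q_1^{(\phi)}(T_\phi x)},\qquad
L_\phi(2,y)=\frac{\tilde q_1^{(\phi)}(y)}{\tilde q_2(y)},
\]
with values in $[0,\infty]$ and $0/0=0$. For $\theta\in\mathbb R$ define weights in $[0,1]$ by
\[
w_{\phi,\theta}=\frac{s_2e^\theta L_\phi}{s_1+s_2e^\theta L_\phi}\ \text{ on label }1,\qquad
w_{\phi,\theta}=\frac{s_1L_\phi}{s_1L_\phi+s_2e^\theta}\ \text{ on label }2,
\]
where both fractions are read as $1$ if $L_\phi=\infty$. We abbreviate $w_\phi=w_{\phi,\theta^*}$.

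\begin{definition}[Optimal Bridge estimator]
The optimal Bridge estimator based on $T_\phi$ is $\hat r^{(\phi)}_{opt}=e^{\hat\theta}$, where $\hat\theta$ solves $\sum\sigma w_{\phi,\theta}=0$. If this equation does not have a unique solution, we set $\hat r^{(\phi)}_{opt}=1$.
\end{definition}

\begin{definition}[Harmonic overlap]
The overlap of $T_\phi$, its weighted harmonic divergence and its variance factor are
\[
A_\phi=\int\frac{q_1^{(\phi)}q_2}{s_1q_1^{(\phi)}+s_2q_2},\qquad H_\phi=1-A_\phi,\qquad V_\phi=\frac{H_\phi}{A_\phi}.
\]
We write $A_*=\sup_\phi A_\phi$ and $V_*=\inf_\phi V_\phi=(1-A_*)/A_*$.
\end{definition}

By \citet{mengwong}, the asymptotic relative variance of $\hat r^{(\phi)}_{opt}$ is $V_\phi/N$. At a finite sample size the estimating equation can fail to have a solution, so we use a bounded version of the relative error. It agrees to first order with both $|\hat r-r|/r$ and $|\log\hat r-\log r|$.

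\begin{definition}[Risk]\label{def:risk}
For an estimator $\hat r>0$, let
\[
\err(\hat r)=\frac{|\hat r-r|}{\max(\hat r,r)}=1-e^{-|\log\hat r-\log r|},\qquad R(\hat r)=\|\err(\hat r)\|_2 .
\]
\end{definition}

\subsection{Existing guarantees}

In our notation, the empirical $f$-GAN objective of \citet{xing} with weight parameter $s_2$, and the resulting estimator of $H_\phi$, are
\begin{equation}\label{eq:objective}
\hat G(\phi,\tilde r)=1-\frac1N\sum w_{\phi,\log\tilde r}^2,\qquad \hat H_\phi=\sup_{\tilde r>0}\hat G(\phi,\tilde r).
\end{equation}
\citet{xing} shows that $\max_{\tilde r}E\hat G(\phi,\tilde r)=H_\phi$, so that a solution of the population min-max problem has $V_\phi=V_*$. For a fixed $\phi$ and $\tilde r$ in a compact interval, that paper also proves consistency of the divergence estimator. The bias caused by fitting and estimating on the same samples, and its removal by splitting, are discussed by \citet{wang} and \citet{wong}.

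The closest finite sample results that we know are those of \citet{micaletto}. For a fixed pair of densities, that paper proves Bernstein and Berry--Esseen bounds for the optimal Bridge estimator in terms of the overlap count, which is $NA_\phi$ here. It also proves a local minimax lower bound in the model of \citet{kong}, where the base measure is unknown; asymptotic efficiency in this model goes back to \citet{gvw}. \citet{block} characterize the sample complexity when only a fixed proposal can be sampled. These results take the densities as given. Our concern is the cost of choosing them from the data.

Our upper bound uses the principle, familiar from classification, that a variance bounded by the risk gives fast rates \citep{bbl}. Bounded functions of likelihood ratios also give oracle inequalities without tail conditions in $\rho$-estimation \citep{bbs}. The layered construction in our lower bound is inspired by the graphs that \citet{kmw} use against local algorithms for matching and vertex cover.

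\section{Bridge and divergence estimation for a fixed transformation}\label{sec:fixed}

We need two facts about a single candidate. The first is a mean square counterpart of the tail bounds of \citet{micaletto}. Its proof uses the self-concordance of the logistic function \citep{bach}.

\begin{proposition}[Risk of $\hat r^{(\phi)}_{opt}$]\label{prop:fixed}
If $A_\phi>0$, then
\[
R(\hat r^{(\phi)}_{opt})\le\min\left\{2\sqrt{\frac{V_\phi}{N}},\ \sqrt{\frac{V_\phi}{N}}+\frac{4}{NA_\phi}\right\}.
\]
\end{proposition}
\begin{proof}See Appendix \ref{app:fixed}.\end{proof}

The second fact controls the inner maximization in \eqref{eq:objective}. This problem is not concave in general, and $\tilde r$ ranges over all of $(0,\infty)$. Nevertheless its value exceeds the value at the true $r$ by only $O(1/N)$.

\begin{proposition}[Estimating $H_\phi$]\label{prop:div}
For every $\phi$ we have $\|\hat H_\phi-\hat G(\phi,r)\|_2\le C/N$. Consequently,
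\[
0\le E\hat H_\phi-H_\phi\le\frac CN,\qquad \|\hat H_\phi-H_\phi\|_2\le2\sqrt{\frac{A_\phi H_\phi}{N}}+\frac CN .
\]
\end{proposition}
\begin{proof}See Appendix \ref{app:fixed}.\end{proof}

\section{Optimality of $f$-GB from finite samples}\label{sec:main}

\subsection{An oracle inequality}

Algorithm \ref{alg} is the sample version of the min-max problem of \citet{xing}, with the sample splitting recommended there and without the optional likelihood penalties. The sizes $n_1,n_2$ count all samples, including those used for training.

\begin{algorithm}[H]
\caption{$f$-GAN-Bridge estimator (sample version)}\label{alg}
\begin{algorithmic}
\Require The samples; the family $\mathcal T$; $\eta\in(0,1/2]$ such that $\eta n_1,\eta n_2$ are integers.
\State Take $\eta n_i$ of the samples from $q_i$, $i=1,2$, as training samples.
\State Define $\hat H_\phi$ by \eqref{eq:objective} on the training samples, with $\eta N$ in place of $N$.
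\State Let $\hat\phi$ be the first index with $\hat H_{\hat\phi}\le\inf_\phi\hat H_\phi+1/(\eta N)$.
\State \Return $\hat r_{GB}$, the optimal Bridge estimator based on $T_{\hat\phi}$ and the remaining samples.
\end{algorithmic}
\end{algorithm}

\begin{definition}[Complexity]\label{def:complexity}
The pseudo-dimension of $\mathcal T$ is the Vapnik--Chervonenkis dimension of the sets $\{(\omega,t):L_\phi(\omega)\ge t\}$, $\phi\in\Phi$, where $\omega\in\{1,2\}\times\Omega$ and $t\in[0,\infty]$. Let $d\ge\log2$. We say that $\mathcal T$ has complexity at most $d$ if either $|\Phi|\le e^d$, or its pseudo-dimension is at most $v$ for some $v\ge1$ with $8v\log n\le d$.
\end{definition}

The first alternative does not involve the densities. A flow with $l$ parameters of $b$ bits each has complexity at most $lb\log2$. The pseudo-dimension is finite whenever $\tilde q_1$, $\tilde q_2$ and $(\phi,x)\mapsto T_\phi x$ are definable in the real field with exponentiation, because that structure is o-minimal \citep{wilkie} and its definable families have finite Vapnik--Chervonenkis dimension \citep{laskowski}. This covers a Real-NVP with, say, $\tanh$ activations, applied to the ring mixtures or the logistic mixed models of \citet{xing}.

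\begin{theorem}[Oracle inequality for Algorithm \ref{alg}]\label{thm:oracle}
There is an absolute constant $C$ with the following property. For all $\tilde q_1,\tilde q_2,n_1,n_2,\eta$ as above, and every family of complexity at most $d$ with $A_*>0$,
\begin{equation}\label{eq:oracle}
R(\hat r_{GB})\le\sqrt{\frac{V_*}{(1-\eta)N}}+\frac{C}{\sqrt d}\left\{\exp\left(\frac{Cd}{\eta NA_*}\right)-1\right\}.
\end{equation}
\end{theorem}
\begin{proof}See Appendix \ref{app:oracle}.\end{proof}

As soon as $\eta NA_*\ge d$, the last term of \eqref{eq:oracle} is at most $C\sqrt d/(\eta NA_*)$. Thus the training size is linear in $1/A_*$, and an exact transport in the family gives $R(\hat r_{GB})\le C\sqrt d/(\eta N)$.

The theorem also shows that a sample-based estimator achieves the optimum that \citet{xing} obtains for the population problem. Keep $s_1$ and $A_*>0$ fixed, suppose $d=o(N)$, and let $\eta$ be the smallest permitted value above $(d/N)^{1/3}$. Then \eqref{eq:oracle} gives
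\begin{equation}\label{eq:limit}
\limsup_{n\to\infty}N\,R(\hat r_{GB})^2\le V_* .
\end{equation}
For an arbitrary countable family, \eqref{eq:limit} holds with no complexity condition if Algorithm \ref{alg} is run on the first $n$ candidates, since their best overlap tends to $A_*$.

\subsection{A matching lower bound}

If $\tilde q_1,\tilde q_2$ could be evaluated everywhere at no cost, $r$ could be found by integration. A lower bound must therefore say which evaluations are available. We allow all those that enter the objective \eqref{eq:objective}, for all candidates at once.

\begin{definition}[Minimax risk]\label{def:minimax}
A $\mathcal T$-estimator is a measurable, possibly randomized, function of the samples and of the values
\[
\tilde q_1(X_j),\quad \tilde q_2(T_\phi X_j),\quad \tilde q_2(Y_j),\quad \tilde q_1(T_\phi^{-1}Y_j)\qquad\text{for all $j$ and all $\phi\in\Phi$.}
\]
It may depend on $\mathcal T$ in any way. For $n_1=n_2=\nu$, $K\ge2$ and $A\in(0,1]$, let
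\[
\mm(\nu,K,A)=\sup_{|\mathcal T|\le K}\ \inf_{\hat r}\ \sup_{(\tilde q_1,\tilde q_2):\,A_*\ge A}R(\hat r),
\]
where $\mathcal T$ ranges over families on Euclidean spaces and $\hat r$ over $\mathcal T$-estimators.
\end{definition}

This class contains Bridge and importance sampling estimators based on any candidate, selected from these values by any criterion. It also contains estimators that combine many candidates or do not split the samples.

\begin{theorem}[Minimax risk]\label{thm:minimax}
For $t>0$ let
\[
\Psi_t=\min\left\{1,\ \sqrt{\frac{1-A}{\nu A}}+\frac{K^{t/(\nu A)}-1}{\sqrt{\log K}}\right\}.
\]
There are absolute constants $c,C>0$ such that, for all $\nu\ge1$, $K\ge2$ and $A\in(0,1]$,
\[
c\,\Psi_c\le\mm(\nu,K,A)\le C\,\Psi_C .
\]
For $\nu\ge2$ the upper bound is attained by Algorithm \ref{alg} with $\eta=1/2$, after one sample from each density is discarded if $\nu$ is odd.
\end{theorem}
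\begin{proof}See Appendix \ref{app:minimax}.\end{proof}

\begin{corollary}[Sample complexity and the exact constant]\label{cor:complexity}
\
\begin{enumerate}
\item[(a)] There is an absolute $\epsilon_0>0$ such that, for all $\epsilon\in(0,\epsilon_0]$, $K\ge2$ and $A\in(0,1]$, the least $\nu$ with $\mm(\nu,K,A)\le\epsilon$ is within absolute constant factors of
\[
\frac1A\left(\frac{1-A}{\epsilon^2}+\frac{\log K}{\log(1+\epsilon\sqrt{\log K})}\right).
\]
\item[(b)] Let $\nu\to\infty$, $N=\nu/2$ and $K=K_\nu\ge2$. Then $N\,\mm(\nu,K,A)^2\to(1-A)/A$ holds for every fixed $A\in(0,1]$ if and only if $\log K=o(\nu)$.
\end{enumerate}
\end{corollary}
\begin{proof}See Appendix \ref{app:minimax}.\end{proof}

The cost of learning has two sources. Many candidates can fit the samples perfectly and still disagree slightly about $r$. When $K$ is very large, poor candidates can also look like the best one by chance. The next two sections give an example of each.

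\section{Example 1: Shifted exponential densities}\label{sec:ex1}

Let $D=\lfloor\log_2K\rfloor$ and $\delta=\min\{1/\nu,1/\sqrt D\}$. On $\mathbb R^D$ take the translations $T_bx=x+\delta b$, $b\in\{0,1\}^D$. For an unknown $b$, let
\[
\tilde q_1(x)=\prod_{l=1}^De^{-x_l}\one\{x_l\ge0\},\qquad
\tilde q_2(y)=\prod_{l=1}^De^{-y_l}\one\{y_l\ge\delta b_l\}.
\]
Then $T_b$ maps $q_1$ exactly to $q_2$, so $A_*=1$, and $\log r=\delta\sum_lb_l$. Each coordinate can hide a shift $\delta$ of $\log r$. An undetectable shift of order $1/\nu$ near a perfect proposal also appears in \citet[Proposition 9]{micaletto}. Here $D$ such shifts accumulate.

\begin{proposition}[Lower bound with an exact transport]\label{prop:exp}
For all $\nu,K,A$ we have $\mm(\nu,K,A)\ge c\min\{1,\sqrt{\log K}/\nu\}$.
\end{proposition}
\begin{proof}See Appendix \ref{app:exp}.\end{proof}

\section{Example 2: A rotation hidden among decoys}\label{sec:ex2}

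Let $\Omega=\mathbb C^K$, and let $T_k$ rotate the $k$th coordinate by $\pi/3$. These $K$ maps generate an action of the group $\mathbb G=(\mathbb Z/6\mathbb Z)^K$, in which $T_k$ corresponds to the basis vector $e_k$. We first reduce the estimation problem to a discrete one.

\begin{definition}[Template]
A template $h$ consists of a countable set $J$ and two nonnegative functions $h_1,h_2$ on $\mathbb G\times J$ with finite positive sums. Let $r(h)$ be the ratio of the first sum to the second, and let $\bar h_i$ be $h_i$ divided by its sum. The overlaps of $h$ are
\[
A_k(h)=\sum_{x,j}\frac{2\,\bar h_1(x,j)\,\bar h_2(x+e_k,j)}{\bar h_1(x,j)+\bar h_2(x+e_k,j)}.
\]
The template is $A$-admissible if, for some $k$, either $A_k(h)>A$ or $\bar h_2(x+e_k,j)=\bar h_1(x,j)$ for all $x,j$. In the ratio experiment one observes $\nu$ independent copies of each of the vectors
\[
\left(\frac{h_2(x+e_k,j)}{h_1(x,j)}\right)_{k\le K}\text{ with }(x,j)\sim\bar h_1,\qquad
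\left(\frac{h_1(x-e_k,j)}{h_2(x,j)}\right)_{k\le K}\text{ with }(x,j)\sim\bar h_2,
\]
and estimates $r(h)$ under the loss $\err^2$.
\end{definition}

A $\mathcal T$-estimator sees more than these ratios: it also sees the positions of the samples and the heights of the densities. Both become uninformative when $\Omega$ is filled with many randomly rotated and rescaled pieces of the template.

\begin{proposition}[Reduction to templates]\label{prop:reduction}
For any prior on a measurably parameterized family of $A$-admissible templates, $\mm(\nu,K,A)^2$ is at least the Bayes risk of the ratio experiment.
\end{proposition}
\begin{proof}See Appendix \ref{app:reduction}.\end{proof}

A template with a single useful rotation gives the first term of $\Psi_t$. It is a version of the two-point family of \citet[Theorem 7]{micaletto}.

\begin{proposition}[Lower bound from the overlap]\label{prop:overlap}
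If $A<1$ and $0<\tau\le(1-A)/4$, then
\[
\mm(\nu,K,A)^2\ge(1-\tau)^2\left(\frac{\nu A(1+2\tau)}{2(1-A-2\tau)}+\frac{\pi^2}{\tau^2}\right)^{-1}.
\]
\end{proposition}
\begin{proof}See Appendix \ref{app:reduction}.\end{proof}

For the exponential part of $\Psi_t$, we construct a template in which one rotation is good and all others are decoys. A decoy carries a sample into the support of the other density with a small probability, of order $\rho$. Half of the rotations show the density ratio $1$, the other half show $e^{\epsilon}$, and $r$ is the ratio shown by the good one. If $\rho$ is about $AK^{-c/(\nu A)}$, the good rotation cannot be told apart from the luckiest decoys in either half. The remaining information only determines $\log r$ to within $1/\sqrt{\nu\rho}$. The construction works even when the good rotation is an exact transport.

\begin{proposition}[Lower bound from decoys]\label{prop:decoy}
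There are absolute constants $C_0\ge1$ and $c_0>0$ such that, if $\nu A\ge1$ and $\log K\ge C_0\nu A$, then
\[
\mm(\nu,K,A)\ge c\min\left\{1,\frac{K^{c_0/(\nu A)}}{\sqrt{\nu A}}\right\}.
\]
\end{proposition}
\begin{proof}See Appendix \ref{app:decoy}.\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have shown that the optimality of $f$-GB survives when the population objective is replaced by its sample version, and we have determined the cost of this replacement. For finite families and equal sample sizes, the estimator has the minimax sample complexity among all $\mathcal T$-estimators. With a vanishing training fraction it also attains the exact asymptotic constant when $\log K=o(n)$. In particular, sample splitting and the selection of a single candidate lose at most a constant factor in the worst case sample size.

\subsection{Limitations and future works}

Our guarantees are statistical. They assume that the empirical min-max problem is solved to within $1/(\eta N)$, and they do not show that gradient methods achieve this. We assume independent samples and do not treat the likelihood penalties used by \citet{xing} to stabilize training. The lower bound is for equal sample sizes and for the evaluations in Definition \ref{def:minimax}. Its examples are discontinuous densities, so smoothness assumptions or further evaluations may allow better rates. For infinite families, we do not know whether the factor $\log n$ in Definition \ref{def:complexity} is needed. We have not optimized the constants.

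\newpage
\appendix
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\section{Proofs}\label{app:proofs}

\subsection{A fixed transformation}\label{app:fixed}

Fix $\phi$ and drop it from the notation. Let $\bar q=s_1q_1^{(\phi)}+s_2q_2$ and $p=s_1q_1^{(\phi)}/\bar q$. We evaluate $p$ at $T_\phi X_j$ on label $1$ and at $Y_j$ on label $2$. Almost surely, $w=1-p$ on label $1$ and $w=p$ on label $2$. The two groups of points have total intensities $np\bar q$ and $n(1-p)\bar q$, and $n\int p(1-p)\bar q=NA$. Hence the sum of $w$ over either label has mean $NA$, and for bounded measurable $f$,
\begin{equation}\label{eq:id1}
E\sum\sigma wf(p)=0,\qquad E\sum w^2=E\sum w(1-w)=NA .
\end{equation}
Let $a^\circ$ equal $s_2$ on label $1$ and $s_1$ on label $2$. Since $1/n_1+1/n_2=1/N$ and $n_1s_2^2+n_2s_1^2=N$, we also get
\begin{equation}\label{eq:id2}
\sum\Var w=NA-NA^2=NAH,\qquad E\sum(w-a^\circ)^2=NA-2NA+N=NH .
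\end{equation}
We will use the following elementary fact. A sum of independent centred variables, each bounded by $1$ in absolute value, whose variance is at most $M$ for some $M\ge1$, has fourth moment at most $3M^2+M\le4M^2$.

\begin{proof}[Proof of Proposition \ref{prop:fixed}]
Let $S(\theta)=\sum\sigma w_\theta$ and $I(\theta)=S'(\theta)=\sum w_\theta(1-w_\theta)$. Write $S,I$ for their values at $\theta^*$, and let $M=NA$. Since $|I'(\theta)|\le I(\theta)$, we have $I(\theta)\ge Ie^{-|\theta-\theta^*|}$, and therefore
\[
|S(\theta)-S|\ge I\,(1-e^{-|\theta-\theta^*|}).
\]
We claim that $\err=\err(\hat r_{opt})$ satisfies $I\err\le|S|$. This is trivial if $I=0$. If $I>0$, then $S(\cdot)$ is strictly increasing. If it has a root, apply the display at the root. If it has none, let $\theta$ tend to infinity in the direction in which $|S(\theta)|$ decreases; this gives $|S|\ge I\ge I\err$. It follows that
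\begin{equation}\label{eq:self}
M\err\le|S|+\err\,|I-M|\le|S|+|I-M| .
\end{equation}
By \eqref{eq:id1} and \eqref{eq:id2}, $ES=0$, $EI=M$ and $\Var S=MH$. Since $w\mapsto w(1-w)$ is $1$-Lipschitz on $[0,1]$, also $\Var I\le MH$. Thus $\|\err\|_2\le2\sqrt{H/M}=2\sqrt{V/N}$.

The other bound is trivial if $M<1$. Otherwise, insert the outer bound of \eqref{eq:self} into its middle term to get
\[
\err\le\frac{|S|}M+\frac{|I-M|\,(|S|+|I-M|)}{M^2}.
\]
Both $\|S\|_4^2$ and $\|I-M\|_4^2$ are at most $2M$, so the last term has $L^2$ norm at most $4/M$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:div}]
We must show that $\sup_\theta(\sum w^2-\sum w_\theta^2)$, which is nonnegative, has $L^2$ norm at most $C$. We treat $\theta\ge\theta^*$. The other half-line is the same with $\sigma$ replaced by $-\sigma$.

Let $g_\theta=|w_\theta-w|$. This is the same function of $p$ on both labels. It vanishes at $\theta^*$, and it is continuous and nondecreasing in $\theta\in[\theta^*,\infty]$, where the value at $\infty$ is the limit. Since $w_\theta=w+\sigma g_\theta$,
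\[
\sum w^2-\sum w_\theta^2=-2U(\theta)-\sum g_\theta^2,\qquad U(\theta)=\sum\sigma wg_\theta ,
\]
and $EU(\theta)=0$ by \eqref{eq:id1}. For $k\ge0$, let $\theta_k$ be the largest $\theta\in[\theta^*,\infty]$ with $E\sum g_\theta^2\le2^k$. Put
\[
Q_k=\sum g_{\theta_k}^2,\qquad U_k=\sup_{\theta^*\le\theta\le\theta_k}|U(\theta)| .
\]
Then $EQ_k\le2^k$, with equality if $\theta_k<\infty$. Also $\theta_k=\infty$ once $2^k\ge n$.

We first show that
\begin{equation}\label{eq:Uk}
\|U_k\|_8\le C2^{k/2}.
\end{equation}
Let $\omega_1,\dots,\omega_n$ be the labelled points and $\zeta_j$ independent uniform signs. By symmetrization, $\|U_k\|_8$ is at most twice the $L^8$ norm of $\sup_{\theta^*\le\theta\le\theta_k}|\sum_j\zeta_jw(\omega_j)g_\theta(\omega_j)|$. Given the data, monotonicity lets us write $g_\theta(\omega_j)=g_{\theta_k}(\omega_j)P(\tau_j\le\theta)$ on this range, with auxiliary variables $\tau_j$ independent of the signs. By Jensen's inequality it suffices to bound the $L^8$ norm of
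\[
\sup_\theta\Big|\sum_j\zeta_jw(\omega_j)g_{\theta_k}(\omega_j)\one\{\tau_j\le\theta\}\Big| .
\]
Given the data and the $\tau_j$, this is at most the maximal absolute partial sum when the terms are ordered by $\tau_j$. The inequalities of Doob and Khintchine bound its conditional $L^8$ norm by $CQ_k^{1/2}$. Finally, $Q_k$ is a sum of independent $[0,1]$-valued variables with mean at most $2^k$, so $\|Q_k\|_4\le C2^k$. This proves \eqref{eq:Uk}.

Let $k\ge1$ with $\theta_{k-1}<\infty$. On $[\theta_{k-1},\theta_k]$ we have $-2U(\theta)-\sum g_\theta^2\le2U_k\one_{F_k}$, where $F_k=\{2U_k>Q_{k-1}\}$. By \eqref{eq:Uk} and the Chernoff bound,
\[
P(F_k)\le P(U_k>2^{k-3})+P(Q_{k-1}<2^{k-2})\le C2^{-4k}+\exp(-2^{k-4})\le C2^{-4k}.
\]
So $\|U_k\one_{F_k}\|_2\le\|U_k\|_4P(F_k)^{1/4}\le C2^{-k/2}$. Summing over $k$, and adding the bound $2U_0$ for $[\theta^*,\theta_0]$, proves the first assertion. The others follow because $E\hat G(\phi,r)=H$ and $\sum\Var(w^2)\le4\sum\Var w=4NAH$.
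\end{proof}

\subsection{The oracle inequality}\label{app:oracle}

In this subsection, sums run over the training samples. They have the same proportions $s_1,s_2$ as the full sample, so \eqref{eq:id1}, \eqref{eq:id2} and Proposition \ref{prop:div} hold with $N_0=\eta N$ in place of $N$. Put $N'=(1-\eta)N\ge N_0$ and $\psi(\lambda)=e^\lambda-1-\lambda$. Note that $n\ge4$, and that $\psi(\lambda)\le\lambda^2$ on $[0,1]$. We start with a uniform form of the usual exponential moment bound for bounded variables. The large ghost sample in its proof is a device of \citet{devroye}.

\begin{lemma}\label{lem:uniform}
Let $a$ be either $0$ or $a^\circ$, let $z_\phi=w_\phi^2-a^2$, and let $0<\lambda\le\log n$. If $\mathcal T$ has complexity at most $d$, then
\[
\xi(\lambda,a)=\sup_\phi\Big\{\lambda\sum(z_\phi-Ez_\phi)-\psi(\lambda)\sum Ez_\phi^2\Big\}
\]
satisfies $Ee^{\xi(\lambda,a)}\le e^d$.
\end{lemma}

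\begin{proof}
If $|z|\le1$, then $e^{\lambda z}\le1+\lambda z+\psi(\lambda)z^2$, and hence
\begin{equation}\label{eq:mgf}
E\exp\{\lambda(z-Ez)-\psi(\lambda)Ez^2\}\le1 .
\end{equation}
For $|\Phi|\le e^d$ the lemma follows by independence and summing over $\phi$.

Suppose instead that the pseudo-dimension is at most $v$. Round $w_\phi^2$ down to a multiple of $n^{-2}$, and let $z'_\phi$ be the corresponding version of $z_\phi$. This changes the expression in braces by at most $(\lambda+2\psi(\lambda))/n\le2$. Generate the $j$th training point by drawing a row of $n^2$ independent copies of it and selecting one entry uniformly. Let $\Xi_\phi$ be the expression in braces for $z'_\phi$, with each expectation replaced by the average over the corresponding row.

Given the array, $Ee^{\Xi_\phi}\le1$ by \eqref{eq:mgf}. The array has at most $n^3$ entries. At each entry, $w_\phi$ is a strictly increasing function of $L_\phi$ that depends only on the label, so the rounded value is determined by comparing $L_\phi$ with $n^2$ fixed thresholds. By Sauer's lemma, the $z'_\phi$ have at most $(n^5+1)^v$ distinct restrictions to the array. Thus $E\sup_\phi e^{\Xi_\phi}\le(n^5+1)^v$.

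Given the selected entries, the conditional mean of $\Xi_\phi$ differs from the expression in braces for $z'_\phi$ by at most $n(\lambda+\psi(\lambda))/n^2\le1$. Jensen's inequality now gives $Ee^{\xi(\lambda,a)}\le e^3(n^5+1)^v\le n^{8v}\le e^d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
Fix $\phi_0$ with positive overlap, and write $A,H,V$ for its three quantities. By continuity it suffices to prove \eqref{eq:oracle} with $A,V$ in place of $A_*,V_*$. Let $M=N_0A$. Since $(e^{Cd/M}-1)/\sqrt d\ge C\sqrt d/M$ and $R\le1$, we may assume $M\ge1$.

Let $B_\phi=\sum w_\phi^2$, which has mean $N_0A_\phi$. By the choice of $\hat\phi$,
\begin{equation}\label{eq:basic}
B_{\hat\phi}\ge N_0(1-\hat H_{\hat\phi})\ge N_0(1-\hat H_{\phi_0})-1\ge M-\Delta,
\end{equation}
where $\Delta=|B_{\phi_0}-M|+N_0(\hat H_{\phi_0}-\hat G(\phi_0,r))+1$. The variance of $B_{\phi_0}$ is at most $\min\{M,4MH\}$, and its fourth central moment is at most $4M^2$. Together with Proposition \ref{prop:div}, this gives
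\begin{equation}\label{eq:Delta}
E\Delta\le2\sqrt{MH}+C,\qquad P(\Delta>M/4)\le C/M^2 .
\end{equation}
Since $E\sum w_\phi^4\le N_0A_\phi$, the definition of $\xi$ gives
\begin{equation}\label{eq:xi0}
\xi(\lambda,0)\ge\lambda(B_{\hat\phi}-N_0A_{\hat\phi})-\psi(\lambda)N_0A_{\hat\phi}=\lambda B_{\hat\phi}-(e^\lambda-1)N_0A_{\hat\phi}.
\end{equation}

\emph{Case 1: $M\ge64d$.} We first bound the mean of $\Gamma=(A-A_{\hat\phi})_+$. If $A\le1/2$, take $a=0$ and $b_\phi=A_\phi$. Otherwise take $a=a^\circ$ and $b_\phi=H_\phi$. In both cases $b:=b_{\phi_0}=\min(A,H)\le2AH$, and by \eqref{eq:id1} and \eqref{eq:id2},
\[
\sum Ez_\phi^2\le4E\sum(w_\phi-a)^2=4N_0b_\phi .
\]
If $\Gamma>0$, then $b_{\hat\phi}\le b+\Gamma$, and for $\lambda\le1/8$ we get from \eqref{eq:basic} that
\[
N_0\Gamma\le\Delta+B_{\hat\phi}-N_0A_{\hat\phi}\le\Delta+4\lambda N_0(b+\Gamma)+\xi(\lambda,a)_+/\lambda .
\]
The outer inequality also holds if $\Gamma=0$. Lemma \ref{lem:uniform} gives $E\xi(\lambda,a)_+\le\log(1+e^d)\le2d$. Hence $N_0E\Gamma\le2E\Delta+8\lambda N_0b+4d/\lambda$. Choosing $\lambda=\min\{1/8,\sqrt{d/(N_0b)}\}$, we obtain
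\begin{equation}\label{eq:Gamma}
E\Gamma\le C\sqrt{AHd/N_0}+Cd/N_0 .
\end{equation}

Let $F=\{A_{\hat\phi}\ge A/2\}$. If $F$ fails and $\Delta\le M/4$, then \eqref{eq:basic} and \eqref{eq:xi0} give $\xi(1/4,0)\ge M/16-M/32=M/32$. Therefore $P(F^c)\le C/M^2+e^{d-M/32}\le C/M^2$. On $F$ we have $V_{\hat\phi}\le V+2\Gamma/A^2$. So \eqref{eq:Gamma} yields
\[
E(V_{\hat\phi}\one_F)\le V+C\sqrt V\,\frac{\sqrt{d/N_0}}{A}+\frac{Cd}{N_0A^2}\le\Big(\sqrt V+\frac CA\sqrt{d/N_0}\Big)^2 .
\]
The remaining samples are independent of $\hat\phi$. Apply Proposition \ref{prop:fixed} to them conditionally on the training samples, and use $\err\le1$ on $F^c$. This gives
\[
R(\hat r_{GB})\le\sqrt{\frac{E(V_{\hat\phi}\one_F)}{N'}}+\frac8{N'A}+P(F^c)^{1/2}\le\sqrt{\frac V{N'}}+\frac{C\sqrt d}{M},
\]
which implies \eqref{eq:oracle}.

\emph{Case 2: $1\le M<64d$.} Let $\lambda=1+2d/M$. We show that $R(\hat r_{GB})\le C\sqrt{e^\lambda/M}$. This is trivial if $\lambda>\log n$, because $M\le n$. Otherwise, by \eqref{eq:Delta} and Lemma \ref{lem:uniform}, we have both $\Delta\le M/4$ and $\xi(\lambda,0)\le d+M/4$, except with probability at most $C/M^2+e^{-M/4}\le C/M^2$. On this event, \eqref{eq:basic} and \eqref{eq:xi0} give
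\[
e^\lambda N_0A_{\hat\phi}\ge\tfrac34\lambda M-d-\tfrac14M\ge\tfrac12M .
\]
The first bound of Proposition \ref{prop:fixed} now gives $R(\hat r_{GB})\le2\sqrt{2e^\lambda/M}+C/M$, as required. Finally, $x=d/M$ exceeds $1/64$, so
\[
\sqrt{e^\lambda/M}=\sqrt{ex}\,e^{x}/\sqrt d\le C(e^{2x}-1)/\sqrt d .\qedhere
\]
\end{proof}

\subsection{Shifted exponential densities}\label{app:exp}

\begin{proof}[Proof of Proposition \ref{prop:exp}]
Give $b$ the uniform prior. Call coordinate $l$ hidden if $X_{jl}\ge\delta$ and $Y_{jl}\ge\delta$ for all $j$. This has probability at least $e^{-2\nu\delta}\ge e^{-2}$. Reveal $b_l$ to the estimator for every coordinate that is not hidden.

The samples and the revealed bits determine all the evaluations in Definition \ref{def:minimax}. Indeed, $\tilde q_1$ is known, $\tilde q_2(Y_j)=\exp(-\sum_lY_{jl})$, and in $\tilde q_2(X_j+\delta b')$ the indicator of each hidden coordinate equals $1$. Given the samples and the revealed bits, the hidden bits are independent, each with odds $e^{\nu\delta}\in[1,e]$ of being $1$. If there are $u$ of them, $\log r$ is therefore a known number plus $\delta B$, where $B$ is binomial with $u$ trials and success probability in $[1/2,3/4]$.

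Let $u\ge1$ and let $B'$ be an independent copy of $B$. Then $E(B-B')^2\ge3u/8$ and $E(B-B')^4\le3u^2$. By the Paley--Zygmund inequality, $P(|B-B'|\ge c\sqrt u)\ge c$. It follows that $E\min\{u,(B-z)^2\}\ge cu$ for every real $z$. Since $\delta^2u\le1$ and $1-e^{-x}\ge\frac12\min(1,x)$, the posterior mean of $\err^2$ is at least $c\delta^2u$. Averaging, the Bayes risk is at least $c\delta^2D\ge c\min\{1,(\log K)/\nu^2\}$.
\end{proof}

\subsection{The reduction to templates}\label{app:reduction}

\begin{proof}[Proof of Proposition \ref{prop:reduction}]
Let $B=\{z\in\mathbb C^K:0<|z_k|<1,\ 0<\arg z_k<\pi/3\text{ for all }k\}$. Its images $xB$, $x\in\mathbb G$, are disjoint. Divide $B$ into cells $B_1,\dots,B_M$ of equal volume, and fix $\Lambda>0$. We will let $M\to\infty$ first and $\Lambda\to\infty$ afterwards.

Given a template $h$, let $m_j=\sum_x(h_1+h_2)(x,j)$. For each cell $l$, draw independently an index $j_l$ with probability proportional to $m_j$, a uniform shift $\gamma_l\in\mathbb G$, and a number $u_l\in[0,\Lambda]$ with density proportional to $e^u$. Set
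\[
\tilde q_i=e^{-u_l}\,h_i(x-\gamma_l,j_l)/m_{j_l}\quad\text{on }xB_l,
\]
and $\tilde q_i=0$ outside these sets.

Each $Z_i$ is an average of $M$ independent, identically distributed, bounded terms, and $EZ_1/EZ_2=r(h)$. So $r\to r(h)$ in probability. The overlap of $T_k$ is $\int2\tilde q_1^{(k)}\tilde q_2/(Z_2\tilde q_1^{(k)}+Z_1\tilde q_2)$. Replacing $Z_i$ by $EZ_i$ changes it by a factor tending to $1$, and turns it into another such average, with mean $A_k(h)$. So it tends to $A_k(h)$ in probability. If $\bar h_2(\cdot+e_k,\cdot)=\bar h_1$, it equals $1$ whenever $Z_1>0$. For an $A$-admissible template we therefore have $Z_1,Z_2>0$ and $A_*\ge A$ with probability tending to $1$.

Compare the joint law of the cells and the samples with the following auxiliary law. Assign distinct, uniformly random cells to the $2\nu$ samples. For a sample of label $i$ with cell $l$, draw $(j_l,\gamma_l,u_l,x)$ from the law of $(j_l,\gamma_l,u_l)$ times counting measure on $\mathbb G$, reweighted in proportion to $e^{-u_l}h_i(x-\gamma_l,j_l)/m_{j_l}$. Place the sample uniformly in $xB_l$. Draw all other cells as before. On outcomes with distinct cells, the density of the true law with respect to the auxiliary law is
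\[
\frac{M(M-1)\cdots(M-2\nu+1)}{M^{2\nu}}\left(\frac{EZ_1}{Z_1}\right)^\nu\left(\frac{EZ_2}{Z_2}\right)^\nu .
\]
Only $2\nu$ cells have been reweighted, so this tends to $1$ in probability under the auxiliary law. Hence the total variation distance between the two laws tends to $0$ as $M\to\infty$.

Under the auxiliary law, the three objects $(x-\gamma_l,j_l)$, $x$ and $u_l$ are independent. The first has law $\bar h_i$, and the other two are uniform. The data of Definition \ref{def:minimax} are equivalent to the positions of the samples, the vectors of the ratio experiment, and the log heights
\[
\log\{h_i(x-\gamma_l,j_l)/m_{j_l}\}-u_l .
\]
The first term here is a finite random variable whose law does not depend on $M$ or $\Lambda$. Shifting a uniform variable on $[0,\Lambda]$ by $t$ changes its law by $\min\{1,|t|/\Lambda\}$ in total variation. So replacing each log height by $-u_l$ changes the law of the data by an amount that tends to $0$ as $\Lambda\to\infty$, uniformly in $M$. After this replacement, the positions and heights are independent of the ratio vectors, and their law does not depend on $h$.

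A $\mathcal T$-estimator thus defines a randomized estimator in the ratio experiment, which simulates the positions and heights. The loss $\err^2$ is bounded and uniformly continuous in $\log r$. By dominated convergence over the prior, the average risk of the new estimator is at most $\sup_{A_*\ge A}R(\hat r)^2+o(1)$. This proves the proposition.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:overlap}]
For $|\theta|\le\tau$, let $a_1=Ae^{\tau-\theta/2}$ and $a_2=Ae^{\tau+\theta/2}$. Then $A<a_i\le A(1+2\tau)$ and $1-a_i\ge1-A-2\tau>0$. Take $J=\{1,2,3\}$, and let the nonzero values of the template be
\[
h_1(0,1)=h_2(e_1,1)=1,\qquad h_1(0,2)=a_1^{-1}-1,\qquad h_2(0,3)=a_2^{-1}-1 .
\]
Then $\log r(h)=\theta$ and $A_1(h)=2a_1a_2/(a_1+a_2)>A$. The ratio experiment amounts to $\nu$ Bernoulli$(a_1)$ and $\nu$ Bernoulli$(a_2)$ variables. Its Fisher information about $\theta$ is
\[
\frac\nu4\left(\frac{a_1}{1-a_1}+\frac{a_2}{1-a_2}\right)\le I:=\frac{\nu A(1+2\tau)}{2(1-A-2\tau)} .
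\]
Give $\theta$ the prior density $\tau^{-1}\cos^2(\pi\theta/(2\tau))$, whose Fisher information is $\pi^2/\tau^2$. The van Trees inequality \citep{gilllevit} says that the average mean square error of any estimator of $\theta$ is at least $(I+\pi^2/\tau^2)^{-1}$. Projecting $\log\hat r$ onto $[-\tau,\tau]$ does not increase $\err$, and afterwards $\err\ge(1-\tau)|\log\hat r-\theta|$. Now apply Proposition \ref{prop:reduction}.
\end{proof}

\subsection{The decoy construction}\label{app:decoy}

\begin{proof}[Proof of Proposition \ref{prop:decoy}]
Write $d=\log K$ and $m=\nu A$. With a small absolute constant $c_1$, let
\[
\alpha=\min\{1,2A\},\qquad\rho=\frac\alpha8\exp\Big(-\frac d{100\,\nu\alpha}\Big),\qquad\epsilon=\min\Big\{1,\frac{c_1}{\sqrt{\nu\rho}}\Big\}.
\]
Split $\{1,\dots,K\}$ into sets $I_0,I_1$, each of size at least $K/3$. For each $b\in\{0,1\}$ and $k^*\in I_b$ we construct a template with $r(h)=e^{b\epsilon}$. The prior takes $b$ uniform, and then $k^*$ uniform in $I_b$.

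\emph{Step 1: the template.} A configuration is a pair $(g,t)$, where $g=(g_k)_{k\ne k^*}$ has entries in $\{-1,0,1,3\}\subset\mathbb Z/6\mathbb Z$ and $t=(t_0,t_1)\in\mathbb Z^2$. Let $P$ be the law under which all entries are independent, with
\[
P(g_k=0)=\tfrac13,\quad P(g_k=1)=P(g_k=-1)=\tfrac\rho3,\quad P(g_k=3)=\tfrac23(1-\rho),
\]
\[
P(t_i=s)\propto\rho^{|s|}e^{(b-i)\epsilon s},\qquad s\in\mathbb Z,\ i=0,1 .
\]
The last weights are summable because $e\rho<1/2$. Let $n_i^\pm(g)$ be the number of $k\in I_i\setminus\{k^*\}$ with $g_k=\pm1$, and define
\[
\ell(g,t)=\big(n_i^-(g)+\max(t_i,0),\ \ n_i^+(g)+\max(-t_i,0)\big)_{i=0,1},\qquad
x(g)=\sum_{k\ne k^*}g_k(e_k-e_{k^*}).
\]
The point $x(g)\in\mathbb G$ determines $g$, and $g$ together with $\ell(g,t)$ determines $t$. Take $J=\mathbb Z^4\times(\mathbb Z\cup\{\star\})$. For each configuration, with $x=x(g)$ and $\ell=\ell(g,t)$, set
\begin{align*}
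h_1(x,\ell,\star)&=\alpha P(g,t), & h_2(x+e_{k^*},\ell,\star)&=e^{-b\epsilon}\alpha P(g,t),\\
h_1(x,\ell,t_0+t_1)&=(1-\alpha)P(g,t), & h_2(x+e_{k^*},\ell,t_0+t_1-1)&=e^{-b\epsilon}(1-\alpha)P(g,t).
\end{align*}
All other values are zero. Then $r(h)=e^{b\epsilon}$ and $A_{k^*}(h)=\alpha$. Either $\alpha>A$, or $\alpha=1$ and $\bar h_2(\cdot+e_{k^*},\cdot)=\bar h_1$. So the template is $A$-admissible. Under both $\bar h_1$ and $\bar h_2$ the configuration has law $P$, and independently the last index is $\star$ with probability $\alpha$.

\emph{Step 2: the ratio vectors.} Let $k\in I_i\setminus\{k^*\}$, and let $g'$ be $g$ with $g_k$ increased by $1$, so that $x(g)+e_k=x(g')+e_{k^*}$. By the definition of $\ell$, there is a configuration $(g',t')$ with $\ell(g',t')=\ell(g,t)$ exactly when
\begin{equation}\label{eq:forward}
g_k=-1\text{ and }t_i\ge0,\qquad\text{or}\qquad g_k=0\text{ and }t_i<0 .
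\end{equation}
In both cases $t'$ is $t$ with $t_i$ increased by $1$. Thus $t'_0+t'_1-1=t_0+t_1$, so the last indices of $h_1$ and $h_2$ match. In the first case the probability of $g_k$ is multiplied by $1/\rho$ and that of $t_i$ by $\rho e^{(b-i)\epsilon}$. In the second case the factors are $\rho$ and $\rho^{-1}e^{(b-i)\epsilon}$. Hence $P(g',t')=e^{(b-i)\epsilon}P(g,t)$.

For a draw from $\bar h_1$, the $k$th ratio is therefore $e^{-i\epsilon}$ if \eqref{eq:forward} holds, and $0$ otherwise. Reading the same moves backwards, the $k$th ratio of a draw from $\bar h_2$ is $e^{i\epsilon}$ if
\[
g_k=0\text{ and }t_i\ge1,\qquad\text{or}\qquad g_k=1\text{ and }t_i\le0,
\]
and $0$ otherwise. The ratio in coordinate $k^*\in I_b$ is nonzero exactly when the last index is $\star$. It is then $e^{-b\epsilon}$ under $\bar h_1$ and $e^{b\epsilon}$ under $\bar h_2$, like the other nonzero ratios in $I_b$.

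The nonzero values do not depend on $(b,k^*)$. So the data are equivalent to the $2\nu\times K$ binary matrix that marks the nonzero ratios. We also reveal the value of $t$ for each of the $2\nu$ rows, which cannot increase the Bayes risk. Given these values, all entries of the matrix are independent. Those in column $k^*$ are Bernoulli$(\alpha)$. In any other column of $I_i$, the entry in row $j$ is Bernoulli$(\beta_{ji})$. Here $\beta_{ji}\in\{\rho/3,1/3\}$ depends only on the label of the row and on its $t_i$, and it equals $\rho/3$ when $t_i=0$.

Let $P_b$ be the law of these data given $b$, averaged over $k^*$. Let $Q_b$ be the law in which the values of $t$ are distributed as under $P_b$, and every column of $I_i$, $i=0,1$, has Bernoulli$(\beta_{ji})$ entries.

\emph{Step 3: the good column cannot be detected.} Condition on the values of $t$. Let $W_k$, $k\in I_b$, be the likelihood ratio of independent Bernoulli$(\alpha)$ entries to independent Bernoulli$(\beta_{jb})$ entries, evaluated at column $k$. Then $dP_b/dQ_b$ is the average $\bar W$ of the $W_k$, which are independent and identically distributed under $Q_b$. We truncate as in \citet{cd}. Under $Q_b$, the variable $W_k\one\{W_k\le\sqrt K\}$ has conditional variance at most $\sqrt K$. Its conditional mean is $1$ minus the conditional probability that the good column has $W_{k^*}>\sqrt K$. Averaging over $t$, we find
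\[
d_{TV}(P_b,Q_b)=E_{Q_b}(1-\bar W)_+\le P(\log W_{k^*}>d/2)+\sqrt3\,K^{-1/4}.
\]
If $y_j$ are the entries of the good column, then
\[
\log W_{k^*}\le\sum_{j=1}^{2\nu}\{y_j\log(3\alpha/\rho)+2\beta_{jb}\},
\]
and the right side is nonnegative. Since $P(t_b\ne0)=2\rho/(1+\rho)$, we have $E\beta_{jb}\le\rho$. So the right side has mean at most
\[
2\nu\alpha\log24+d/50+4\nu\rho\le14m+d/50 .
\]
By Markov's inequality and $d\ge C_0m\ge C_0$,
\[
d_{TV}(P_b,Q_b)\le28/C_0+1/25+\sqrt3\,e^{-C_0/4}\le1/8
\]
for a large enough $C_0$.

\emph{Step 4: the decoys do not reveal $b$.} The laws $Q_0,Q_1$ differ only in the distribution of the $4\nu$ independent variables $t_i$. Each of these belongs to the exponential family proportional to $\rho^{|s|}e^{\vartheta s}$, with two parameter values in $[-1,1]$ at distance $\epsilon$. For $|\vartheta|\le1$ the normalizing sum is at least $1$, so the variance is at most $2\sum_{s\ge1}s^2(e\rho)^s\le C\rho$. Hence $KL(Q_0,Q_1)\le C\nu\rho\epsilon^2\le Cc_1^2$. By Pinsker's inequality, $d_{TV}(Q_0,Q_1)\le1/8$ if $c_1$ is small enough.

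Altogether $d_{TV}(P_0,P_1)\le3/8$, while the two values of $\log r$ differ by $\epsilon$. Any estimator therefore misses $\log r$ by at least $\epsilon/2$ with probability at least $5/16$ under the prior. So the Bayes risk is at least $c\epsilon^2$. Since $\nu\alpha\le2m$, we have $\nu\rho\le me^{-d/(200m)}$. Proposition \ref{prop:reduction} completes the proof, with $c_0=1/400$.
\end{proof}

\subsection{The minimax risk and the sample complexity}\label{app:minimax}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
Write $d=\log K$, $m=\nu A$ and $\mm=\mm(\nu,K,A)$. The estimator $\hat r_{GB}$ is a $\mathcal T$-estimator, so the upper bound follows from Theorem \ref{thm:oracle} when $\nu\ge2$. For $\nu=1$ it follows from $\mm\le1$.

For the lower bound, Proposition \ref{prop:overlap} with $\tau=(1-A)/4$ gives
\begin{equation}\label{eq:lb1}
\mm\ge c\min\{1-A,\sqrt{(1-A)/m}\},
\end{equation}
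which is also true for $A=1$. If $m<1$, then $\mm\ge c$: use \eqref{eq:lb1} when $A\le1/2$, and Proposition \ref{prop:exp} when $A>1/2$, in which case $\nu=1$. So assume $m\ge1$. It suffices to show that $\mm\ge c\min\{1,\chi\}$ for each of the two terms
\[
\chi_1=\sqrt{(1-A)/m},\qquad\chi_2=(e^{c_0d/m}-1)/\sqrt d .
\]

For $\chi_1$, this follows from \eqref{eq:lb1} if $A\le1/2$ or $1-A\ge1/m$. In the remaining case $\chi_1\le1/m\le2/\nu$, and Proposition \ref{prop:exp} applies.

For $\chi_2$, suppose first that $d\ge C_0m$. Then $\chi_2\le e^{c_0d/m}/\sqrt m$, and Proposition \ref{prop:decoy} applies. If $d<C_0m$, then $\chi_2\le C\sqrt d/m$. For $A>1/2$ this is at most $C\sqrt d/\nu$, and Proposition \ref{prop:exp} applies. For $A\le1/2$ it is at most $C/\sqrt m\le C\chi_1$, which we have already treated.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:complexity}]
Keep the notation $d,m$. For $t,u>0$, the inequality $(e^{td/m}-1)/\sqrt d\le u\epsilon$ is equivalent to $m\ge td/\log(1+u\epsilon\sqrt d)$. By concavity, $\log(1+ux)/\log(1+x)$ lies between $\min(1,u)$ and $\max(1,u)$ for all $x>0$. Also, $\sqrt{(1-A)/m}\le u\epsilon$ is equivalent to $m\ge(1-A)/(u\epsilon)^2$. Part (a) now follows from Theorem \ref{thm:minimax}, with $\epsilon_0$ smaller than the constant $c$ there.

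For (b), let $\log K=o(\nu)$. The argument for \eqref{eq:limit} is uniform over all families of at most $K$ maps and all densities with $A_*\ge A$. So $\limsup N\mm^2\le(1-A)/A$. For $A<1$, letting $\nu\to\infty$ and then $\tau\to0$ in Proposition \ref{prop:overlap} gives $\liminf N\mm^2\ge(1-A)/A$. Conversely, Proposition \ref{prop:exp} gives $N\mm(\nu,K,1)^2\ge c\min\{\nu,(\log K)/\nu\}$, which tends to $0$ only if $\log K=o(\nu)$.
\end{proof}

\end{document}
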